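# Robust Mean Field LQG Social Control Can Require Communication: A Logarithmic Law for Public Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract** -- This paper considers the social control model of Wang, Huang and Zhang, in which $N$ agents face a common adversarial drift. We ask how often public information must be broadcast to keep the worst-case discounted cost finite. We assume nondegenerate noise, positive definite weights, stabilizability, a strictly solvable centralized game, a frequency inequality on the coupling, and a population above an explicit size. Then decentralized feedback can achieve a finite cost if and only if one explicit matrix is Hurwitz. If it is not, the optimal cost over nonlinear, time-varying and asymmetric decentralized laws is finite on every finite horizon but grows exponentially. In that case, order $\log T$ prescheduled announcements up to time $T$ are necessary and sufficient for a finite infinite-horizon cost. For scalar states we obtain the exact growth rate and the critical ratio of consecutive announcement times. For fixed $N$, an expected $O(\log T)$ bits bring the cost within any given tolerance of the centralized value.

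## I. Introduction

### A. Background and Motivation

In mean field social control, a large team minimizes the sum of its members' costs. A basic conclusion of the LQG theory is that the members need not communicate: an agent's own state and a function computed off line suffice for asymptotic optimality [2].

A common uncertain drift was studied for games in [3] and for social control in [1], [4]. Wang, Huang and Zhang [1] treat both finite and infinite horizons. Their infinite-horizon theorem assumes that the discounted individual and average dynamics are stable, and that the cost is uniformly concave in the drift for fixed control processes. Under these hypotheses even the zero control has a finite worst-case cost. A centralized planner needs much less, because feedback can counteract the drift [6].

This paper concerns the case in which feedback is needed for robustness. Can the agents still do without communication, and if not, how rarely may they be addressed?

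The closest information structure is the intermittent mean field sharing of Baharloo, Arabneydi and Aghdam [5]. They propose an approximate saddle point on a fixed finite horizon, and do not give lower bounds on the amount of sharing. Data-rate theorems [13] require a number of bits linear in time, but there the controller sees the plant only through the channel and there is no discounting.

### B. Challenge and Contribution

An agent cannot separate the common drift from its own noise. One law must therefore make the average robust and also keep the agents together. For identical linear time-invariant laws this is an $H_\infty$ problem with a simultaneous stabilization constraint. The obstruction found below is then closely related to the $L_\infty$ lower bound on the robust instability radius [7].

A time-invariant obstruction does not settle the question. Periodic controllers remove the classical obstructions to simultaneous stabilization [8]. Moreover, the agents can signal through the average, so nonlinear laws cannot be ignored [9].

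The contributions are as follows. All use assumptions (A0)–(A2) below, and (i)–(iii) require $N\ge N_0$ with $N_0$ explicit.

(i) Under the frequency inequality (A3), a decentralized law with finite infinite-horizon cost exists if and only if an explicit matrix $D$ is Hurwitz. Otherwise the finite-horizon value grows exponentially.

(ii) In the latter case, order $\log T$ prescheduled announcements are necessary and sufficient. Necessity holds even if every announcement reveals the whole history of all agents.

(iii) For scalar states, the growth rate and the constant in the logarithmic law are determined exactly.

(iv) For fixed $N$, an expected $O(\log T)$ bits suffice to approach the centralized value.

The lower bound uses a change of variable that Gattami [10] applied to static minimax teams, and (A3) is a frequency-domain counterpart of his hypothesis. Our adversary gives the population a push of Gaussian size. It then behaves as if it were learning that size gradually, an idea taken from stochastic localization [11]. Gebelein's inequality [12] bounds both the cost of this learning and the dispersion of the agents. The code in (iv) combines binning with side information [14] and an adaptive quantizer range [15].

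### C. Organization and Notation

Section II formulates the problem and gives finite-horizon upper and lower bounds. Section III treats the infinite horizon. Section IV contains two examples, and Section V lists what remains open. Two proofs are placed in the appendices.

*Notation:* For symmetric $M$, write $\|x\|_M^2=x^TMx$, with the conjugate transpose for complex vectors. The largest real part of an eigenvalue of a square matrix $M$ is $\alpha(M)$. A superscript $(N)$ denotes the average over the agents. The positive constants $c$ and $C$ may change from line to line.

## II. Robust Social Control over a Finite Horizon

As in [1], the state $x_i\in\mathbb R^n$ of agent $i$ satisfies
$$
dx_i=[Ax_i+Bu_i+Gx^{(N)}+f]\,dt+\sigma\,dW_i,\qquad x_i(0)=x_{i0}, \tag{1}
$$
where $W_1,\dots,W_N$ are independent Brownian motions. The filtration $\{\mathcal F_t\}$ is generated by these and the initial states. The drift $f$ ranges over the set $\mathcal U_f$ of progressively measurable processes with $\mathbb E\int_0^\infty e^{-\rho t}\|f\|^2dt<\infty$. For $0<T\le\infty$, let
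$$
J_T=\frac1N\sum_{i=1}^N\mathbb E\int_0^Te^{-\rho t}\Big\{\|x_i-\Gamma x^{(N)}\|_Q^2+\|u_i\|_{R_1}^2-\|f\|_{R_2}^2\Big\}dt .
$$
Thus $J_\infty$ is $2/N$ times the infinite-horizon social cost of [1] with $\eta=0$.

Agent $i$ can compute $y_i(t)=x_i(t)-x_{i0}-\int_0^t(Ax_i+Bu_i)ds$, and can recover $x_i$ from it. This signal satisfies
$$
dy_i=(Gx^{(N)}+f)\,dt+\sigma\,dW_i. \tag{2}
$$

A *schedule* is a deterministic, locally finite, possibly empty set $\mathcal T=\{t_1<t_2<\cdots\}\subset[0,\infty)$. A *$\mathcal T$-strategy* $\mu$ consists of:

- messages $\mathsf m_k$, which are Borel functions of $(x_{j0},y_j|_{[0,t_k]})_{j\le N}$ with values in Polish spaces;
- Borel laws $u_i(t)=\mu_i\big(t,x_{i0},y_i|_{[0,t]},(\mathsf m_k)_{t_k\le t}\big)$, locally square integrable in $t$ along every path.

We require well-posedness: for each $f\in\mathcal U_f$ the closed loop has an adapted solution, and any solution up to a stopping time coincides with it. The laws may be nonlinear, may have memory and may differ between agents. The case $\mathcal T=\emptyset$ is decentralized control. It includes all Lipschitz feedbacks of the agent's own state history.

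**Problem (P):** Determine the behavior of
$$
V_T(\mathcal T)=\inf_\mu J_T^{\rm wo}(\mu),\qquad J_T^{\rm wo}(\mu)=\sup_{f\in\mathcal U_f}J_T(\mu,f).
$$

**Remark 2.1.** In [1] the worst drift is computed for fixed control processes. Here the laws are fixed, so the controls react to $f$. The quantity $J_T^{\rm wo}(\mu)$ is nondecreasing in $T\in(0,\infty]$, because the drift can be switched off at any time.

Put $A_\rho=A-\frac\rho2I$, $S=BR_1^{-1}B^T$ and $\bar Q=(I-\Gamma)^TQ(I-\Gamma)$. We use the following assumptions.

**(A0)** The initial states are independent of the Brownian motions, $\mathbb E\|x_{i0}\|^2\le C_0$, and $\sigma\sigma^T>0$.

**(A1)** $\rho>0$, $Q>0$, $R_1>0$, $R_2>0$, and $(A_\rho,B)$ is stabilizable.

**(A2)** The solution of
$$
\dot\Pi=(A_\rho+G)^T\Pi+\Pi(A_\rho+G)-\Pi(S-R_2^{-1})\Pi+\bar Q,\qquad \Pi(0)=0,
$$
exists on $[0,\infty)$ and converges to a matrix $X$ such that $A_\rho+G-(S-R_2^{-1})X$ is Hurwitz.

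**(A3)** For every $\omega\in\mathbb R$ and every nonzero complex pair $(x,u)$ with $\mathrm i\omega x=A_\rho x+Bu$,
$$
\|Gx\|_{R_2}^2<\|x\|_{\bar Q}^2+\|u\|_{R_1}^2 .
$$

Assumption (A2) expresses strict solvability of the centralized state-feedback game [6]. The derivative $\dot\Pi$ solves a homogeneous Lyapunov equation with initial value $\bar Q\ge0$, so $0\le\Pi(t)\le X$. Assumption (A3) says that a sinusoidal signal sent through the average costs the agents more than its cancellation costs the adversary.

Let $N_0$ be the least positive integer with
$$
(N_0-1)Q+\bar Q>G^TR_2G .
$$

### A. The Centralized Game and the Coupling Condition

Define
$$
D=A_\rho-SX,\qquad F=G+R_2^{-1}X .
$$
By (A2), $D+F$ is Hurwitz. The matrix $D$ governs the discounted differences between agents when each uses $u_i=-R_1^{-1}B^TXx_i$.

Let $K\ge0$ solve $A_\rho^TK+KA_\rho-KSK+Q=0$ with $A_\rho-SK$ Hurwitz. Put $d_i=x_i-x^{(N)}$ and
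$$
w=u^{(N)}+R_1^{-1}B^TXx^{(N)},\quad w_i=u_i-u^{(N)}+R_1^{-1}B^TKd_i,\quad \chi=f-R_2^{-1}Xx^{(N)} .
$$
The running cost splits into a part in $(x^{(N)},u^{(N)},f)$ and a part in $(d_i,u_i-u^{(N)})$. Apply Itô's formula to the nonnegative process $e^{-\rho t}\big(\|x^{(N)}\|_X^2+\frac1N\sum_i\|d_i\|_K^2\big)$. For $T<\infty$ and square integrable controls, this gives
$$
J_T\le V^{\rm c}+\mathbb E\int_0^Te^{-\rho t}\Big\{\|w\|_{R_1}^2-\|\chi\|_{R_2}^2+\frac1N\sum_i\|w_i\|_{R_1}^2\Big\}dt, \tag{3}
$$
where
$$
V^{\rm c}=\mathbb E\Big[\|x^{(N)}(0)\|_X^2+\frac1N\sum_i\|d_i(0)\|_K^2\Big]+\frac{\operatorname{tr}\big(\sigma^T[(N-1)K+X]\sigma\big)}{\rho N}.
$$
The centralized saddle-point feedback $w=w_i=0$ guarantees the cost $V^{\rm c}$. We call $V^{\rm c}$ the centralized value.

Next, regard the total common drift $g=Gx^{(N)}+f$ as the adversary's input, and set
$$
q(x,u,g)=\|x\|_{\bar Q}^2+\|u\|_{R_1}^2-\|g-Gx\|_{R_2}^2 .
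$$
The limit $X$ solves the algebraic Riccati equation, so
$$
q(x,u,g)+2x^TX(A_\rho x+Bu+g)=\|u+R_1^{-1}B^TXx\|_{R_1}^2-\|g-Fx\|_{R_2}^2. \tag{4}
$$
For symmetric $P$, let
$$
\mathcal M(P)=D^TP+PD-PSP-F^TR_2F .
$$
With $Z=X+P$, identity (4) yields
$$
q(x,u,0)+2x^TZ(A_\rho x+Bu)=\|u+R_1^{-1}B^TZx\|_{R_1}^2+\|x\|_{\mathcal M(P)}^2. \tag{5}
$$

**Proposition 2.1.** Under (A1)–(A2), assumption (A3) holds if and only if $\mathcal M(P)>0$ for some symmetric $P$. In that case $D$ has no eigenvalue on the imaginary axis.

*Proof.* Since $R_1>0$, the strict Kalman–Yakubovich–Popov lemma [16] states that (A3) holds if and only if the left side of (5) is positive definite in $(x,u)$ for some symmetric $Z$. The requirement in [16] that the state matrix have no imaginary eigenvalues is met after a stabilizing feedback. By (5), positive definiteness means $\mathcal M(Z-X)>0$. Finally, $\mathcal M(P)>0$ implies $D^TP+PD>0$, which excludes imaginary eigenvalues. $\Box$

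Our bounds involve two exponents:
$$
\bar\lambda=\min\{\alpha(D-B\Theta F):\ \Theta^TR_1\Theta\le R_2\},
$$
$$
\underline\lambda=\sup\{\beta>0:\ \mathcal M(P)>0\text{ and }\mathcal M(P)>2\beta P\text{ for some }P=P^T\}.
$$
Under (A3), Proposition 2.1 gives $\underline\lambda>0$.

### B. Distributed Strategy Design

Let $\Theta$ attain $\bar\lambda$, and let $\nu>0$. Agent $i$ keeps an estimate $m_i$ of the average and an estimate $z_i$ of $\chi$:
$$
\begin{aligned}
u_i&=-R_1^{-1}B^T[Xm_i+K(x_i-m_i)]+\Theta z_i,\\
dm_i&=[(A-SX)m_i+B\Theta z_i]\,dt+dy_i, & m_i(0)&=x_{i0},\\
dz_i&=-\nu(z_i+Fm_i)\,dt+\nu\,dy_i, & z_i(0)&=0 .
\end{aligned} \tag{6}
$$
At time $t_k$ the message is $x^{(N)}(t_k)$. Every agent resets $m_i$ to this value and $z_i$ to $0$. The closed loop is linear between announcements, hence well posed.

Let $\tau_t$ be the largest element of $\mathcal T\cup\{0\}$ that does not exceed $t$.

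**Theorem 2.1.** Assume (A0)–(A2), and let $\beta>\max(\bar\lambda,-\rho/2)$. There are $\nu$ and $C$, independent of $N$, $\mathcal T$ and $T\le\infty$, such that strategy (6) satisfies
$$
J_T^{\rm wo}\le C+C\int_0^Te^{2\beta(t-\tau_t)-\rho\tau_t}\,dt. \tag{7}
$$

*Proof.* Between announcements, $\frac d{dt}(x_i-m_i)=(A-SK)(x_i-m_i)$. The average of $x_i-m_i$ vanishes at time $0$ and after each reset. Hence $m^{(N)}=x^{(N)}$ and $w=\Theta z^{(N)}$.

By (2),
$$
dz^{(N)}=\nu(\chi-z^{(N)})\,dt+\nu\sigma\,dW^{(N)} .
$$
Apply Itô's formula to $\nu^{-1}e^{-\rho t}\|z^{(N)}\|_{R_2}^2$, which starts at zero and does not increase at resets. Since $2z^TR_2(\chi-z)\le\|\chi\|_{R_2}^2-\|z\|_{R_2}^2$ and $\Theta^TR_1\Theta\le R_2$, we obtain
$$
\mathbb E\int_0^Te^{-\rho t}\big(\|w\|_{R_1}^2-\|\chi\|_{R_2}^2\big)dt\le\frac{\nu\operatorname{tr}(\sigma^TR_2\sigma)}{\rho N}.
$$

The vector $e_i=(m_i-m^{(N)},\,z_i-z^{(N)})$ is reset to zero at each $t_k$. In between,
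$$
de_i=\mathcal Ae_i\,dt+\begin{bmatrix}I\\ \nu I\end{bmatrix}\sigma\,d(W_i-W^{(N)}),\qquad
\mathcal A=\begin{bmatrix}A-SX&B\Theta\\-\nu F&-\nu I\end{bmatrix}.
$$
As $\nu\to\infty$, $n$ eigenvalues of $\mathcal A$ tend to those of $A-SX-B\Theta F$, and the others equal $-\nu(1+o(1))$ [17, Ch. 2]. Fix $\nu$ with $\alpha(\mathcal A)<\beta+\rho/2$. Then
$$
\mathbb E\|e_i(t)\|^2\le Ce^{(2\beta+\rho)(t-\tau_t)} .
$$
Since $w_i=[R_1^{-1}B^T(K-X),\ \Theta]\,e_i$, inequality (3) gives (7) for finite $T$. For each $f$, monotone convergence gives $J_T\to J_\infty$, which covers $T=\infty$. $\Box$

### C. A Lower Bound for All Strategies

We first find a push that no control can answer cheaply, even if the push is known in advance.

**Lemma 2.1.** Assume (A1)–(A2). Suppose that $\mathcal M(P)>0$ and that $D$ is not Hurwitz, and put $Z=X+P$. There are an integer $L_1\ge1$, a nonzero $\phi\in C([0,L_1],\mathbb R^n)$ and $c_1>0$ with the following property. For all $\theta\in\mathbb R$ and $u\in L^2(0,L_1)$, the solution of $\dot x=A_\rho x+Bu+\theta\phi$, $x(0)=0$, satisfies
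$$
\int_0^{L_1}q(x,u,\theta\phi)\,dt+\|x(L_1)\|_Z^2\ge c_1\theta^2. \tag{8}
$$

*Proof.* The case $\theta=0$ follows from (5). By homogeneity it remains to treat $\theta=1$.

By Proposition 2.1, the unstable subspace of $D^T$ contains a real vector $p_0\ne0$. The function $p(t)=e^{-D^Tt}p_0$ decays exponentially. The pair $(D,B)$ is stabilizable, so the Hautus test gives $B^Tp\not\equiv0$. Hence $\int_0^\infty p^TSp\,dt>0$. Let
$$
\dot\xi=(D+F)\xi+Sp,\qquad \xi(0)=0,\qquad \phi=F\xi .
$$
Then $\xi(t)\to0$, because $D+F$ is Hurwitz.

Put $z=x-\xi$ and $u'=u+R_1^{-1}B^T(Xx-p)$. Then $\dot z=Dz+Bu'$, $z(0)=0$, and $\frac d{dt}(p^Tz)=p^TBu'$. By (4), the left side of (8) equals
$$
\int_0^{L_1}p^TSp\,dt+\Big[2(p+P\xi)^Tz+\|\xi\|_P^2\Big](L_1)+\Big\{\int_0^{L_1}\big(\|u'\|_{R_1}^2-\|Fz\|_{R_2}^2\big)dt+\|z(L_1)\|_P^2\Big\}.
$$
The expression in braces is the integral of the positive definite form $\|u'+R_1^{-1}B^TPz\|_{R_1}^2+\|z\|_{\mathcal M(P)}^2$. This form dominates $2\delta z^T(Dz+Bu')$ for some $\delta>0$ independent of $L_1$. So the expression in braces is at least $\delta\|z(L_1)\|^2$.

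Minimizing over $z(L_1)$ bounds the left side of (8) below by
$$
\int_0^{L_1}p^TSp\,dt+\|\xi(L_1)\|_P^2-\delta^{-1}\|(p+P\xi)(L_1)\|^2 .
$$
This is positive for large $L_1$. Taking $u=0$ in (8) shows that $\phi\not\equiv0$ on $[0,L_1]$. $\Box$

The next theorem gives the cost of a period of silence. Its exponent has the same form as that in (7).

**Theorem 2.2.** Assume (A0)–(A3), suppose that $D$ is not Hurwitz, and let $0<\beta<\underline\lambda$. There are $c,L_0>0$, depending only on $\beta$ and the coefficients, such that the following holds. If $N\ge N_0$, $\tau\ge0$, $L\ge L_0$ and $\mathcal T\cap(\tau,\tau+L)=\emptyset$, then every $\mathcal T$-strategy satisfies
$$
J_{\tau+L}^{\rm wo}(\mu)\ge c\,e^{2\beta L-\rho\tau}. \tag{9}
$$

*Proof.* See Appendix A. $\Box$

## III. Robust Social Control over an Infinite Horizon

### A. The Number of Announcements

Let $\Lambda(\mathcal T)=\limsup_k t_{k+1}/t_k$, with $\Lambda(\mathcal T)=\infty$ for a finite or empty schedule.

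**Theorem 3.1.** Assume (A0)–(A3) and $N\ge N_0$. Then $V_\infty(\emptyset)<\infty$ if and only if $D$ is Hurwitz. If $D$ is not Hurwitz, then $0<\underline\lambda\le\bar\lambda$ and the following hold.

(i) $V_T(\emptyset)<\infty$ for every finite $T$, and
$$
2\underline\lambda\le\liminf_{T\to\infty}\frac{\log V_T(\emptyset)}T\le\limsup_{T\to\infty}\frac{\log V_T(\emptyset)}T\le2\bar\lambda .
$$

(ii) If $\Lambda(\mathcal T)<1+\rho/(2\bar\lambda)$, then $V_\infty(\mathcal T)$ is bounded uniformly in $N$.

(iii) If $\Lambda(\mathcal T)>1+\rho/(2\underline\lambda)$, then $V_\infty(\mathcal T)=\infty$.

In particular, some geometric schedule has finite value, and every schedule with finite value satisfies
$$
\liminf_{T\to\infty}\frac{\#(\mathcal T\cap[0,T])}{\log T}\ge\frac1{\log\big(1+\rho/(2\underline\lambda)\big)}. \tag{10}
$$

*Proof.* If $D$ is Hurwitz, then $\bar\lambda\le\alpha(D)<0$. Taking $\beta<0$ in (7) gives $V_\infty(\emptyset)<\infty$.

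Suppose that $D$ is not Hurwitz. Theorems 2.1 and 2.2, with $\mathcal T=\emptyset$ and $\tau=0$, give $\underline\lambda\le\bar\lambda$ and (i). By Remark 2.1, $V_\infty(\emptyset)=\infty$.

For (ii), choose $\beta>\bar\lambda$ and $\Lambda'$ with $\Lambda(\mathcal T)<\Lambda'<1+\rho/(2\beta)$. For large $t$ we have $\tau_t\ge t/\Lambda'$. The integrand in (7) therefore decays exponentially.

For (iii), choose $0<\beta<\underline\lambda$ with $\Lambda(\mathcal T)>1+\rho/(2\beta)$. If $\mathcal T$ is infinite, then $2\beta(t_{k+1}-t_k)-\rho t_k\to\infty$ along a subsequence, and (9) applies. If $\mathcal T$ is finite, take $\tau=\max(\mathcal T\cup\{0\})$ and let $L\to\infty$.

Finally, a finite value forces $\limsup_kk^{-1}\log t_k\le\log\big(1+\rho/(2\underline\lambda)\big)$ by (iii). This gives (10). $\Box$

For scalar states the two exponents agree, and (A3) need not be assumed.

**Theorem 3.2.** Assume (A0)–(A2), $n=1$ and $N\ge N_0$. Put
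$$
\lambda_*=D-\sqrt{SR_2}\,|F| .
$$
If $\lambda_*<0$, then $V_\infty(\emptyset)<\infty$. If $\lambda_*>0$, put $\Lambda_*=1+\rho/(2\lambda_*)$. Then
$$
\lim_{T\to\infty}\frac{\log V_T(\emptyset)}T=2\lambda_*,\qquad
V_\infty(\mathcal T)\ \begin{cases}<\infty&\text{if }\Lambda(\mathcal T)<\Lambda_*,\\ =\infty&\text{if }\Lambda(\mathcal T)>\Lambda_*.\end{cases}
$$
In this case the infimum of the left side of (10), over schedules with finite value, is $1/\log\Lambda_*$.

*Proof.* The number $B\Theta$ ranges over $[-\sqrt{SR_2},\sqrt{SR_2}]$, so $\bar\lambda=\lambda_*$. The first claim follows from (7).

Let $0<\beta<\lambda_*$. Then $D>0$, and $S>0$ by stabilizability. For $P=(D-\beta)/S>0$,
$$
\mathcal M(P)-2\beta P=\frac{(D-\beta)^2-SR_2F^2}{S}>0 .
$$
Thus $\mathcal M(P)>0$, assumption (A3) holds, and $\underline\lambda\ge\lambda_*$. Now apply Theorem 3.1. Geometric schedules with ratio increasing to $\Lambda_*$ give the last claim. $\Box$

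**Remark 3.1.** The scalar threshold can be read from the data. Let $S=1$, $a=A_\rho$ and $b=-(a+G)$, and suppose that $b>0$ and $ab>\bar Q$. Then (A2) holds exactly when $R_2>\bar Q/(\bar Q+b^2)$, and
$$
X=\frac{\bar Q}{b+\sqrt{b^2+\bar Q(1-R_2^{-1})}}<a,\qquad D^2-R_2F^2=a^2+\bar Q-R_2G^2 .
$$
Hence $\lambda_*>0$ throughout the nonempty interval
$$
\frac{\bar Q}{\bar Q+b^2}<R_2<\frac{a^2+\bar Q}{G^2}, \tag{11}
$$
and $\lambda_*<0$ for $R_2$ beyond its right endpoint. For the consensus cost $\Gamma=1$, the left endpoint is zero.

### B. Near Optimality with Few Bits

Strategy (6) broadcasts real vectors. The next result shows that short binary words suffice, and that they give more than a finite cost.

**Theorem 3.3.** Assume (A0)–(A2), and fix $N$ and $\varepsilon>0$. There are a schedule and a strategy, whose messages are words of a binary prefix code, such that
$$
J_\infty^{\rm wo}\le V^{\rm c}+\varepsilon .
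$$
For every $f\in\mathcal U_f$ and every $T$, at most $C\log(2+T)+\Xi$ bits are sent up to time $T$. The constant $C$ may depend on $N$ and $\varepsilon$. The random variable $\Xi$ is integrable and does not depend on $f$ or $T$.

*Proof.* See Appendix B. $\Box$

## IV. Numerical Examples

*Example 1.* Take $A=B=R_1=Q=1$, $G=-1.5$ and $\Gamma=0.5$, as in the example of [1]. Let $\rho=1/2$ and $\sigma\ne0$. The interval (11) is $4/13<R_2<13/36$, and $N_0=2$ on it. For $R_2=1/3$,
$$
X=\tfrac14,\qquad D=\tfrac12,\qquad F=-\tfrac34,\qquad \lambda_*=\frac{2-\sqrt3}4,\qquad \Lambda_*=3+\sqrt3\approx4.73 .
$$
For every $N\ge2$, publishing the average at the times $4^k$ allows a finite worst-case cost. Publishing the entire history at the times $5^k$ does not.

*Example 2.* The obstruction does not require an unstable open loop. Take $\rho>0$, $\sigma=I$, $\Gamma=0$, $R_1=1$, $R_2=I/5$ and
$$
A_\rho=\begin{bmatrix}1&-2\\2&-2\end{bmatrix},\quad B=\begin{bmatrix}0\\2\end{bmatrix},\quad G=-\begin{bmatrix}6&0\\0&5\end{bmatrix},\quad Q=\begin{bmatrix}5&0\\0&13\end{bmatrix}.
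$$
Both $A_\rho$ and $A_\rho+G$ are Hurwitz. The matrix $X=I$ solves the algebraic Riccati equation, with
$$
D=\begin{bmatrix}1&-2\\2&-6\end{bmatrix},\qquad D+F=\begin{bmatrix}0&-2\\2&-6\end{bmatrix}.
$$
The difference $E=X-\Pi$ solves
$$
\dot E=(D+F)^TE+E(D+F)-E\operatorname{diag}(5,1)E,\qquad E(0)=I .
$$
Since $D+F$ is Hurwitz, $E$ exists globally and tends to zero. So (A2) holds.

A nonzero pair in (A3) has a nonzero first state coordinate. Normalizing it to one gives
$$
\|x\|_{\bar Q}^2+\|u\|_{R_1}^2-\|Gx\|_{R_2}^2=\tfrac1{16}\big(\omega^4+29\omega^2+\tfrac45\big)>0 .
$$
Finally, $\det D=-2$ and $N_0=2$. By Theorem 3.1, every population of at least two agents needs order $\log T$ announcements.

## V. Concluding Remarks

A robust mean field team can have a finite decentralized value on every finite horizon, and a finite centralized value, while its decentralized infinite-horizon value is infinite. Under (A0)–(A3) and $N\ge N_0$, this happens exactly when $D$ is not Hurwitz. The number of announcements needed is then logarithmic in time.

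Several cases are not settled here. For $n>1$ we have neither an exact growth rate nor a complete criterion without (A3). For $n=1$, finiteness in the boundary cases $\lambda_*=0$ and $\Lambda(\mathcal T)=\Lambda_*$ is left open. The lower bound does not cover degenerate noise. Nor does it cover event-triggered announcements, where silence itself carries information.

## Appendix A. Proof of Theorem 2.2

We use two lemmas. The first is a form of Gebelein's inequality [12].

**Lemma A.1.** Let $\xi_1,\xi_2,\zeta$ be independent, where $\xi_1$ and $\xi_2$ are centered normal variables with variances $v_1,v_2>0$. Let $H$ be a square integrable random vector that is a function of $(\xi_1+\xi_2,\zeta)$, and let $\bar H=\mathbb E[H|\xi_1]$. Then
$$
\operatorname{Cov}(\bar H)\le\frac{v_1}{v_1+v_2}\operatorname{Cov}(H),\qquad \mathbb E\|\bar H-\mathbb EH\|^2\le\frac{v_1}{v_2}\,\mathbb E\|H-\bar H\|^2 .
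$$

*Proof.* It suffices to treat scalar $H$. For the first inequality we may average out $\zeta$, since this preserves $\bar H$ and does not increase the variance of $H$. Conditioning on $\xi_1$ maps the $j$th normalized Hermite polynomial of $\xi_1+\xi_2$ to $(v_1/(v_1+v_2))^{j/2}$ times that of $\xi_1$. This proves the first inequality. The second follows from $\operatorname{Var}H=\operatorname{Var}\bar H+\mathbb E(H-\bar H)^2$. $\Box$

By Remark 2.1 we may take $L$ to be an integer, at the price of a factor $e^{-2\beta}$ in $c$. Fix a strategy with $V:=J_{\tau+L}^{\rm wo}(\mu)<\infty$. The adversary uses $f=0$ on $[0,\tau]$. Since $V<\infty$, the controls on $[0,\tau]$ and the states at time $\tau$ are square integrable.

From now on $t\in[0,L]$. We write $x_i(t)$, $u_i(t)$, $f(t)$ for $e^{-\rho t/2}$ times the original processes at time $\tau+t$. We write $W_i(t)$, $y_i(t)$ for the increments after time $\tau$.

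Let $g$ be a process determined by $\mathcal F_\tau$ and by an auxiliary random vector independent of the model. Feed the strategy with the signals
$$
y_i(t)=\int_0^te^{\rho s/2}g(s)\,ds+\sigma W_i(t). \tag{A.1}
$$
This defines $u_i$ and $x_i$ pathwise, and
$$
dx_i=(A_\rho x_i+Bu_i+g)\,dt+e^{-\rho t/2}\sigma\,dW_i. \tag{A.2}
$$
The corresponding drift is $f=g-Gx^{(N)}$, and the running cost is
$$
\mathcal L=\frac1N\sum_i\big(\|x_i\|_Q^2+\|u_i\|_{R_1}^2\big)+\|x^{(N)}\|_{\bar Q-Q}^2-\|g-Gx^{(N)}\|_{R_2}^2 .
$$

**Lemma A.2.** If $t\le L$ and $a:=1+\mathbb E\int_0^t\|g\|^2ds<\infty$, then
$$
\sup_{s\le t}\mathbb E\|x_i(s)\|^2+\mathbb E\int_0^t\|u_i\|^2ds\le C_*a,\qquad \mathbb E\int_0^t\mathcal L\,ds\le e^{\rho\tau}V .
$$
The constant $C_*$ may depend on $\mu,N,\tau,L$, but not on $t$, $g$ or the auxiliary vector.

*Proof.* By Fubini's theorem we may freeze the auxiliary vector. Let $\varsigma_j$ be the first time at which $\int_0^\cdot\sum_i(\|x_i\|^2+\|u_i\|^2)$ reaches $j$.

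For $s\le t$, the drift that equals $g-Gx^{(N)}$ on $[0,s\wedge\varsigma_j]$ and vanishes elsewhere is admissible. By well-posedness, it generates the above processes up to $s\wedge\varsigma_j$. The running cost is nonnegative wherever the drift vanishes. Hence
$$
\mathbb E\int_0^{s\wedge\varsigma_j}\mathcal L\le e^{\rho\tau}V. \tag{A.3}
$$

Let $\psi(s)=\mathbb E\int_0^{s\wedge\varsigma_j}\sum_i\|u_i\|^2$. By (A.2), $\mathbb E[\|x^{(N)}(s)\|^21_{\{s\le\varsigma_j\}}]\le C(a+\psi(s))$. Thus (A.3) gives
$$
\psi(s)\le Ca+C\int_0^s\psi .
$$
By Gronwall's inequality, $\psi(t)\le Ca$ uniformly in $j$. Letting $j\to\infty$ and using (A.2) proves the first claim. The second follows from (A.3) by dominated convergence. $\Box$

*Proof of Theorem 2.2.* Since $\beta<\underline\lambda$, there are $P=P^T$ and $\delta>0$ with
$$
M:=\mathcal M(P)>0,\qquad M\ge2\beta(P+\delta I).
$$
Take $Z,L_1,\phi,c_1$ from Lemma 2.1, and set $\phi=0$ on $[L_1,\infty)$. Choose an integer $L_2\ge1$ such that $X-\Pi(s)\le\delta I$ for $s\ge L_2$. Let $L_0=L_1+L_2$, and put
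$$
Y(t)=\Pi(L-t),\qquad F_t=G+R_2^{-1}Y(t),\qquad M_t=M+2\beta\|X\|\,1_{\{t>L-L_2\}}I .
$$
Then
$$
M_t>0,\qquad 2\beta\,(Z-Y(t))\le M_t. \tag{A.4}
$$
Completing squares as in (4) gives
$$
q(x,u,g)+x^T\dot Yx+2x^TY(A_\rho x+Bu+g)\ge-\|g-F_tx\|_{R_2}^2. \tag{A.5}
$$

*Step 1: the adversary.* Let $v(t)=v_0e^{-2\beta(t-L_1)^+}$, where $v_0>0$ is chosen in Step 4. Let $1/h$ be a positive integer, $s_k=kh$ and $k^*=L/h$. Take auxiliary independent centered normal variables $\theta_1,\dots,\theta_{k^*}$ such that
$$
\theta_{>k}:=\sum_{j>k}\theta_j\quad\text{has variance }v(s_k),\qquad 0\le k<k^* .
$$
In particular, $\theta_k=0$ when $s_k\le L_1$. Put $\theta=\theta_{>0}$, $\mathcal H_k=\mathcal F_\tau\vee\sigma(\theta_1,\dots,\theta_k)$ and $\mathcal H=\mathcal H_{k^*}$. Define recursively
$$
g(t)=\theta\phi(t)+F_t\,\mathbb E[x^{(N)}(s_k)\,|\,\mathcal H_k],\qquad s_k\le t<s_{k+1}. \tag{A.6}
$$

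By Lemma A.2 and induction on $k$, the process $g$ is well defined and square integrable. The same lemma shows that $\psi_1(t)=\sup_{s\le t}\mathbb E\|x^{(N)}(s)\|^2$ satisfies $\psi_1(t)\le C+C\int_0^t\psi_1$. Hence $g$, $u_i$ and $x_i$ are bounded in $L^2(\Omega\times[0,L])$ uniformly in $h$. Constants hidden in $O(h)$ below may depend on everything except $h$.

Let $\bar x_i=\mathbb E[x_i|\mathcal H]$, $\bar x=\mathbb E[x^{(N)}|\mathcal H]$ and $\bar u=\mathbb E[u^{(N)}|\mathcal H]$. The process $g$ is $\mathcal H$-measurable, and the $W_i$ are independent of $\mathcal H$. Therefore
$$
\dot{\bar x}=A_\rho\bar x+B\bar u+g .
$$
On $[s_k,s_{k+1})$, write
$$
(\bar x,\bar u,g)=(\hat x,\hat u,\hat g)+(\tilde x,\tilde u,\tilde g),
$$
where the first triple is the conditional expectation given $\mathcal H_k$. Both triples solve the same differential equation as $(\bar x,\bar u,g)$ between grid points. Moreover,
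$$
\hat g(t)=F_t\hat x(s_k),\qquad \tilde g=\theta\phi,\qquad \tilde x(0)=0 .
$$
At $s_k$, the process $\hat x$ jumps by $\Delta_k=\mathbb E[\tilde x(s_k-)|\mathcal H_k]$ and $\tilde x$ jumps by $-\Delta_k$. There are no jumps on $[0,L_1]$.

*Step 2: consequences of silence.* Let $\Phi(t)=\int_0^te^{\rho s/2}\phi(s)\,ds$. All messages received before the end of the interval are $\mathcal F_\tau$-measurable. By (A.1) and (A.6), the trajectory $(x_i,u_i)$ up to time $s_{k+1}$ is therefore a function of $\mathcal H_k$-measurable data and of the single path
$$
\theta_{>k}\Phi+\sigma W_i. \tag{A.7}
$$
We draw three conclusions.

First, given $\mathcal H_{k-1}$, the vector $\bar x(s_k)$ is a function of $\theta_k+\theta_{>k}$. For $L_1<s_k<L$ we have $\operatorname{Var}\theta_k/v(s_{k-1})=1-e^{-2\beta h}\le2\beta h$. Lemma A.1, applied conditionally on $\mathcal H_{k-1}$, gives
$$
\mathbb E[\Delta_k\Delta_k^T]\le2\beta h\,\mathbb E[\tilde x(s_k-)\tilde x(s_k-)^T]. \tag{A.8}
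$$

Second, put
$$
\iota=\int_0^{L_1}\dot\Phi^T(\sigma\sigma^T)^{-1}\dot\Phi\,ds>0,\qquad \xi_i=\iota^{-1}\int_0^{L_1}\dot\Phi^T(\sigma\sigma^T)^{-1}\sigma\,dW_i .
$$
The variable $\xi_i$ has variance $1/\iota$. The Gaussian process $\zeta_i=\sigma W_i-\xi_i\Phi$ is uncorrelated with $\xi_i$, hence independent of it. The path (A.7) equals $(\theta_{>k}+\xi_i)\Phi+\zeta_i$. Apply the second inequality of Lemma A.1 to $x_i(t)$, conditionally on $\mathcal H_k$. Averaging over $i$ and using Jensen's inequality, we get
$$
\mathbb E\|\tilde x(t)\|^2\le\iota\,v(s_k)\,\frac1N\sum_i\mathbb E\|x_i(t)-\bar x_i(t)\|^2,\qquad s_k\le t<s_{k+1}. \tag{A.9}
$$

Third, the agents are conditionally independent given $\mathcal H$. Expanding the conditional second moments in $\mathcal L$ and using Jensen's inequality gives
$$
\mathbb E\mathcal L\ge\mathbb Eq(\bar x,\bar u,g)+\frac1N\sum_i\mathbb E\|x_i-\bar x_i\|_{Q_N}^2,\qquad Q_N=Q+\frac{\bar Q-Q-G^TR_2G}N .
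$$
For $N\ge N_0$, the matrix $Q_N$ is a convex combination of the positive definite matrices $Q_{N_0}$ and $Q$. Now use (A.9), the bound $v(s_k)\le e^{2\beta}v(t)$, and the orthogonality of the two triples. For some $c_2>0$ depending only on $\beta$ and the coefficients,
$$
\mathbb E\mathcal L\ge\mathbb Eq(\hat x,\hat u,\hat g)+\mathbb Eq(\tilde x,\tilde u,\tilde g)+\frac{c_2}{v(t)}\mathbb E\|\tilde x\|^2. \tag{A.10}
$$

*Step 3: summing the cost.* Let
$$
U(t)=\mathbb E\big[\|\hat x(t)\|_{Y(t)}^2+\|\tilde x(t)\|_Z^2\big],\qquad \tilde w=\tilde u+R_1^{-1}B^TZ\tilde x .
$$
Then $U(0)\ge0$ and $U(L-)=\mathbb E\|\tilde x(L-)\|_Z^2$. The centered vector $\Delta_k$ is uncorrelated with both $\hat x(s_k-)$ and $\tilde x(s_k)$. So (A.4) and (A.8) give
$$
U(s_k)-U(s_k-)=-\mathbb E\|\Delta_k\|_{Z-Y(s_k)}^2\ge-h\,\mathbb E\|\tilde x(s_k-)\|_{M_{s_k}}^2 .
$$

By Step 1, $\mathbb E\int_0^L(\|\bar x\|^2+\|\dot{\bar x}\|^2)dt$ is bounded uniformly in $h$. Also, $M_t$ is constant on each $(s_{k-1},s_k]$. Comparing the sum of the jumps with an integral gives
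$$
\sum_{L_1<s_k<L}[U(s_k)-U(s_k-)]\ge-\mathbb E\int_{L_1}^L\|\tilde x\|_{M_t}^2dt-O(h). \tag{A.11}
$$
The same uniform bound gives $\mathbb E\int_0^L\|\hat g-F_t\hat x\|^2dt=O(h^2)$.

Integrate (A.10) over $[0,L]$. For the first triple use (A.5). For the second, use (8) pathwise on $[0,L_1]$ and (5) on $[L_1,L]$. With (A.11) and Lemma A.2, this yields
$$
e^{\rho\tau}V\ge c_1v_0-U(L-)+\mathbb E\int_{L_1}^L\Big\{\|\tilde w\|_{R_1}^2+\|\tilde x\|_{M-M_t}^2+\frac{c_2}{v(t)}\|\tilde x\|^2\Big\}dt-O(h). \tag{A.12}
$$

*Step 4: the size of the push.* On $[L-1,L)$ we have $\dot{\tilde x}=(A_\rho-SZ)\tilde x+B\tilde w$ between grid points, and $\mathbb E\|\tilde x\|^2$ has only downward jumps. For any $\epsilon>0$ and $t\in[L-1,L)$, Young's inequality therefore gives
$$
\mathbb E\|\tilde x(L-)\|^2\le\mathbb E\|\tilde x(t)\|^2+\mathbb E\int_{L-1}^L\big(\epsilon\|\tilde w\|_{R_1}^2+C_\epsilon\|\tilde x\|^2\big)ds .
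$$
Average over $t$ and take $\epsilon\|Z\|\le1$. Then
$$
U(L-)\le\mathbb E\int_{L-1}^L\big(\|\tilde w\|_{R_1}^2+C_1\|\tilde x\|^2\big)dt,
$$
where $C_1>0$ depends only on $Z$ and the coefficients. With $C_2=C_1+2\beta\|X\|$, inequality (A.12) becomes
$$
e^{\rho\tau}V\ge c_1v_0+\int_{L-L_2}^L\Big(\frac{c_2}{v(t)}-C_2\Big)\mathbb E\|\tilde x\|^2dt-O(h).
$$
Choose $v_0=(c_2/C_2)e^{2\beta(L-L_0)}$, which does not depend on $h$. The last integrand is then nonnegative. Letting $h\to0$ gives $V\ge c_1v_0e^{-\rho\tau}$, which is (9). $\Box$

## Appendix B. Proof of Theorem 3.3

Use (6) with $\Theta=0$, so that $z_i$ plays no role. At time $t_k$, all agents reset $m_i$ to a common vector $\hat m_k$ specified below. The schedule will contain $0$.

Put $e_i=m_i-m^{(N)}$. Then $e_i(t_k)=0$, $w_i=R_1^{-1}B^T(K-X)e_i$, and
$$
\begin{aligned}
de_i&=(A-SX)e_i\,dt+\sigma\,d(W_i-W^{(N)}),\\
d(d_i)&=[(A-SK)d_i+Bw_i]\,dt+\sigma\,d(W_i-W^{(N)}) .
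\end{aligned}
$$
Thus $e_i$ and $d_i$ depend neither on $f$ nor on the $\hat m_k$. On $[t_k,t_{k+1})$,
$$
w=R_1^{-1}B^T(X-K)\,e^{(A-SK)(t-t_k)}\big(x^{(N)}(t_k)-\hat m_k\big).
$$
Since $A_\rho-SK$ is Hurwitz, (3) gives
$$
J_\infty\le V^{\rm c}+C\max_i\int_0^\infty e^{-\rho t}\mathbb E\|e_i\|^2dt+C\sum_ke^{-\rho t_k}\mathbb E\|x^{(N)}(t_k)-\hat m_k\|^2. \tag{B.1}
$$

*The schedule.* Fix $\beta>\max(\alpha(D),0)$ and $1<\Lambda<1+\rho/(2\beta)$. For an integer $p\ge1$, let $\mathcal T$ consist of the multiples of $1/p$ in $[0,p]$ and the times $p\Lambda^j$, $j\ge1$.

For $t\le p$ we have $\mathbb E\|e_i(t)\|^2\le C/p$. For $t\ge p$ we have $\tau_t\ge t/\Lambda$, so $e^{-\rho t}\mathbb E\|e_i(t)\|^2\le Ce^{-ct}$. These constants do not depend on $p$. Fix $p$ so large that the integral term in (B.1) is at most $\varepsilon/2$.

The equation for $d_i$ then gives $e^{-\rho t}\mathbb E\|d_i(t)\|^2\le Ce^{-4\kappa t}$ for some $\kappa>0$. Also, $\sum_ke^{-2\kappa t_k}<\infty$.

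*The code.* Put
$$
\delta_k=e^{(\rho/2-\kappa)t_k},\qquad \Upsilon_k=\delta_k^{-2}\max_i\|d_i(t_k)\|^2 .
$$
Then $\mathbb E\Upsilon_k\le CNe^{-2\kappa t_k}$. Let $j_k$ be the least nonnegative integer with $\Upsilon_k\le4^{j_k}$. It satisfies $j_k\le\Upsilon_k$ and $4^{j_k}\le1+4\Upsilon_k$.

For an integer $b\ge0$, let
$$
h_k=2^{j_k-b}\delta_k,\qquad \hat m_k=h_k\lfloor x^{(N)}(t_k)/h_k\rfloor,
$$
where the floor is taken coordinatewise. The message consists of $j_k$ in unary, followed by the coordinates of $\lfloor x^{(N)}(t_k)/h_k\rfloor$ modulo $2^{b+2}$. Each of these coordinates differs by at most $2^b$ from the corresponding coordinate of $\lfloor x_i(t_k)/h_k\rfloor$. Hence every agent recovers $\hat m_k$ exactly.

Since $\|x^{(N)}(t_k)-\hat m_k\|^2\le nh_k^2$, the last term in (B.1) is at most
$$
Cn4^{-b}\sum_ke^{-2\kappa t_k}(1+4\mathbb E\Upsilon_k)
$$
for every $f$. For large $b$ this is at most $\varepsilon/2$. Therefore $J_\infty^{\rm wo}\le V^{\rm c}+\varepsilon$.

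The $k$th message has $j_k+1+n(b+2)$ bits, and $\#(\mathcal T\cap[0,T])\le C\log(2+T)$. The variable $\Xi=\sum_kj_k\le\sum_k\Upsilon_k$ is integrable and does not depend on $f$. $\Box$
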